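# OPTIMAL ORACLE EXPONENTS FOR COMMON SOLUTIONS OF EQUILIBRIUM, VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS ON BOUNDED NONCOMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations a deterministic method needs to find a point of residual at most $\varepsilon$ for an equilibrium problem, an inverse-strongly monotone variational inequality and a nonexpansive fixed point problem that have a common solution. For every bounded, closed, convex, noncompact domain in a Hilbert space, we identify the optimal upper exponent of $1/\varepsilon$ with the growth exponent of the depth of separated trees in the domain. We also determine the optimal upper exponent for finding an approximate fixed point of one nonexpansive mapping inside a known set of this kind that contains a fixed point. In that problem only trees lying in caps of the set count. The lower bounds come from a refinement of Kirszbraun's extension argument, and the upper bound for caps uses the signed distance to the boundary as a viscosity term. Only evaluations are counted, and all other computation is free.

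**Key words.** Viscosity approximation method; Equilibrium problem; Nonexpansive mapping; Variational inequality; Oracle complexity.

**AMS subject classifications.** 47H09, 47J25, 52A07, 68Q25

## 1. Introduction and Preliminaries.

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We consider three objects.

The first is a nonexpansive mapping $S:C\to C$, with fixed point set $\operatorname{Fix}(S)$. The second is an $\alpha$-inverse-strongly monotone mapping $A:C\to H$, so that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ with $\alpha>0$. We put
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
For $0<\lambda\le2\alpha$, this is the fixed point set of the nonexpansive mapping $P_C(I-\lambda A)$; see [6]. The third is a bifunction $F:C\times C\to\mathbf R$ such that, for all $x,y,z\in C$,

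(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(x+t(z-x),y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

Its equilibrium set is $EP(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$.

**LEMMA 1.1** ([2, 4]). *For $r>0$ and $x\in H$, exactly one point $u=T_rx\in C$ satisfies $rF(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is nonexpansive, and $\operatorname{Fix}(T_r)=EP(F)$.*

Assume that $\Omega=\operatorname{Fix}(S)\cap VI(C,A)\cap EP(F)$ is nonempty. Following Iiduka and Takahashi [6] and Takahashi and Takahashi [17], Wang, Zhou and Song [18] studied the scheme
$$
\begin{cases}
u_n=T_{r_n}v_n,\\
v_{n+1}=\alpha_nf(v_n)+\beta_nv_n+(1-\alpha_n-\beta_n)\big(\mu Su_n+(1-\mu)P_C(u_n-\lambda_nAu_n)\big),
\end{cases}\tag{1.1}
$$
where $f:C\to C$ is a contraction. For $0<\mu<1$ and suitable control sequences, it converges strongly to the point $z=P_\Omega f(z)$. They also stressed that evaluating $T_r$ is expensive. This leads one to ask how few evaluations suffice to approach a common solution.

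For a single nonexpansive self-mapping, the Halpern and viscosity iterations reach residual $\varepsilon$ in $O(1/\varepsilon)$ steps [10, 15], and this order is optimal in the worst case [13]. For common solutions, the usual Fejér estimate gives $O(1/\varepsilon^2)$. In finite dimensions, ellipsoid methods are also available [16]. These bounds depend on the domain only through its size or its dimension. Our aim is to determine the role of its shape.

A *method* chooses each query point deterministically from the known data and the earlier answers, and finally outputs a point. We consider two problems.

**Problem I.** The set $C$ and the numbers $\alpha>0$, $\lambda\in(0,2\alpha]$ and $r>0$ are known, and $\Omega\neq\emptyset$. A query at $x\in C$ returns $Sx$, $Ax$ and $T_rx$. The output must be a point $x\in C$ with
$$\operatorname{res}(x):=\max\{\|x-Sx\|,\ \|x-P_C(x-\lambda Ax)\|,\ \|x-T_rx\|\}\le\varepsilon .$$

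**Problem II.** A closed convex set $K$ is known, for example $K=EP(F)\cap VI(C,A)$. An unknown nonexpansive mapping $S:H\to H$ has a fixed point in $K$. A query at $x\in H$ returns $Sx$. The output must be a point $x\in K$ with $\|x-Sx\|\le\varepsilon$.

Let $N_\varepsilon(C)$ and $M_\varepsilon(K)$ be the least numbers of queries with which a method can solve all instances of Problems I and II, respectively.

We now introduce the geometric quantities. A *$\gamma$-tree of depth* $0$ is a single point. A $\gamma$-tree of depth $n+1$ is a union $Z_0\cup Z_1$ of two $\gamma$-trees of depth $n$ whose convex hulls satisfy $\operatorname{dist}(\operatorname{co}Z_0,\operatorname{co}Z_1)\ge\gamma$. For example, the vertices of an $n$-dimensional cube with edge length $\gamma$ form a $\gamma$-tree of depth $n$.

For a bounded set $Q$, let $d_\gamma(Q)$ be the largest depth of a $\gamma$-tree in $Q$, with $d_\gamma(\emptyset)=-1$. Up to normalization, this is the sequential fat-shattering dimension [14] of $Q$, tested by unit linear functionals.

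For a bounded closed convex set $K$, write $s_K(\nu)=\sup_{x\in K}\langle\nu,x\rangle$. A *cap of depth $h$* is a set $\{x\in K:\langle\nu,x\rangle\ge s_K(\nu)-h\}$ with $\|\nu\|=1$. Define
$$D_\varepsilon(K)=\max\big\{d_{\sqrt{\varepsilon h}}(Q):\ h\ge\varepsilon,\ Q\text{ is a cap of }K\text{ of depth }h\big\}.$$
Both quantities are nonincreasing in the subscript, and $D_\varepsilon(K)\le d_\varepsilon(K)$.

We prove that, on every bounded noncompact closed convex set, $N_\varepsilon$ has the same upper growth exponent as $d_\varepsilon$, and $M_\varepsilon$ has the same upper growth exponent as $D_\varepsilon$. On an infinite-dimensional ball these exponents are $2$ and $1$. Thus Halpern's rate reflects the fact that a cap of depth $h$ of a ball has diameter of order $\sqrt h$. For other sets, every exponent in $[1,2]$ occurs.

The closest earlier work is that of Bullins, Guzmán, Martínez-Rubio and Molina [3], who bound the complexity of Lipschitz convex minimization over general sets by fat-shattering dimensions. Lemma 1.5 below is an estimate of that kind. Its proof uses ideas of Littlestone [11], of Ben-David, Pál and Shalev-Shwartz [1], and the symmetrization of [14], and we claim no novelty for that technique. Resisting oracles go back to [12], and the aggregation of cuts is familiar from bundle methods [9]. Uniform convexity of the feasible set is known to speed up the Frank–Wolfe method, which uses a different oracle [7]. The new ingredients here are the nonexpansive resisting oracle for an arbitrary tree (Lemma 1.6) and the localization to caps (Theorem 2.2).

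We shall use two classical results and four further lemmas.

**LEMMA 1.2** ([8]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**LEMMA 1.3** ([5]). *If finitely many real convex functions on a convex set have a nonnegative maximum at every point, then some convex combination of them is nonnegative at every point.*

**LEMMA 1.4.** *Let $Q\subset H$ be nonempty and bounded.*

(1) *$d_\gamma(Q)\le4(\operatorname{diam}Q)^2/\gamma^2$.*

(2) *If $Q_0,Q_1\subset Q$ have convex hulls at distance at least $\gamma$, or if one of them is empty, then $\min_i d_\gamma(Q_i)\le d_\gamma(Q)-1$.*

(3) *A subset $Y$ of a $\gamma$-tree of depth $n$ satisfies $|Y|\le2^{d_\gamma(Y)}(3/2)^n$.*

*Proof.* The barycenters of the two halves of a tree are at least $\gamma$ apart. By induction, the uniform distribution on a tree of depth $n$ has variance at least $n\gamma^2/4$, which gives (1). Assertion (2) follows from the definition.

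For (3), we use induction on $n$. The cases $n=0$ and $Y=\emptyset$ are clear. Otherwise split $Y$ between the two halves of the tree. By (2),
$$|Y|\le\big(2^{d_\gamma(Y)}+2^{d_\gamma(Y)-1}\big)(3/2)^{n-1}=2^{d_\gamma(Y)}(3/2)^n.\qquad\square$$

A *$\gamma$-cut* of a set $R$ at $x\in R$ replaces $R$ by $\{u\in R:\langle w,u-x\rangle\ge\gamma\}$ for some unit vector $w$.

**LEMMA 1.5.** *Let $Q$ be nonempty, closed and convex, with $\operatorname{diam}Q\le1$, and let $0<\gamma\le1$. Starting from $Q$, one can successively select points of the current set so that arbitrary $\gamma$-cuts at these points make it empty within*
$$1+\frac{12\log_2(1+2\gamma^{-2})}{\gamma}\int_{\gamma/2}^1d_\sigma(Q)\,d\sigma$$
*steps. Each cut may depend on the selected point.*

*Proof.* Let $\mathcal R_0$ consist of the nonempty closed convex subsets of $Q$. Let $\mathcal R_k$ consist of those $R\in\mathcal R_0$ for which every $x\in R$ admits a cut resulting in a member of $\mathcal R_{k-1}$.

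Fix $x_0\in Q$. A cut at $P_Rx_0$ increases $\operatorname{dist}(x_0,R)^2$ by at least $\gamma^2$. Hence there is a largest $T$ with $Q\in\mathcal R_T$, and $T\le\gamma^{-2}$. Since $Q\notin\mathcal R_{T+1}$, suitable selections make the set empty within $T+1$ steps. It remains to bound $T$, and we may assume $T\ge1$.

Let $R\in\mathcal R_k$ with $k\ge1$. Consider the functions $\ell(u)=\gamma-\langle w,u-x\rangle$, with $x\in R$ and $\|w\|=1$, for which $R\cap\{\ell\le0\}\in\mathcal R_{k-1}$. The weakly open sets $\{\ell>3\gamma/4\}$ cover the weakly compact set $R$. A finite subcover and Lemma 1.3 give a finitely supported probability distribution on these functions such that
$$\mathbf E\,\ell(u)\ge3\gamma/4\qquad(u\in R).$$

Put $R_0=Q$. For $t=1,\dots,T$, draw $\ell_t$ and $\ell_t'$ independently from the distribution attached to $R_{t-1}\in\mathcal R_{T-t+1}$, and put $R_t=R_{t-1}\cap\{\ell_t\le0\}$. Choose $z\in R_T$ as a function of $\ell_1,\dots,\ell_T$. Conditioning on these functions shows that $\mathbf E\,\ell_t'(z)\ge3\gamma/4$. Therefore, with $X_\sigma=|\{t:\ell_t'(z)>\sigma\}|$,
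$$\frac{T\gamma}{4}\le\int_{\gamma/2}^\infty\mathbf EX_\sigma\,d\sigma.\tag{1.2}$$

Fix $\sigma$ and put $d=d_\sigma(Q)$. Each $\ell'_t$ is $1$-Lipschitz and is nonpositive somewhere on $Q$. Thus $X_\sigma=0$ when $d=0$, and in particular when $\sigma>1$.

Suppose $d\ge1$. Generate the same process by drawing an ordered pair of functions in round $t$, and then tossing a fair coin to decide which one is $\ell_t$. For each $J\subset\{1,\dots,2T\}$ with $|J|\le d$, label the $2T$ functions, in the order drawn, by the following rule.

The rule maintains a set $Y$, initially $Q$. Given $\ell$, put $Y^0=Y\cap\{\ell\le0\}$ and $Y^1=Y\cap\{\ell\ge\sigma\}$. Let $i\in\{0,1\}$ maximize $d_\sigma(Y^i)$, with ties resolved in favor of $0$. At a position outside $J$, assign the label $i$. At a position in $J$, assign the label $1-i$ and replace $Y$ by $Y^{1-i}$.

For every outcome, some such $J$ assigns label $0$ to all functions with $\ell(z)\le0$ and label $1$ to all functions with $\ell(z)\ge\sigma$. Indeed, put a position in $J$ exactly when the label $i$ would violate this requirement. Then $z$ stays in $Y$, and each replacement lowers $d_\sigma(Y)$ by Lemma 1.4(2). So there are at most $d$ replacements.

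For fixed $J$, both labels of a round are determined before its coin is tossed. If one of them is $1$, then $\ell_t$ gets label $0$ with conditional probability at most $1/2$. Hence the probability that every $\ell_t$ gets label $0$, while at least $k$ rounds contain a label $1$, is at most $2^{-k}$. Since $\ell_t(z)\le0$ for all $t$, a union bound gives
$$\mathbf P(X_\sigma\ge k)\le(2T+1)^d2^{-k}.$$
Consequently $\mathbf EX_\sigma\le d\log_2(2T+1)+2\le3d\log_2(2T+1)$. Insert this in (1.2) and use $T\le\gamma^{-2}$. $\square$

**LEMMA 1.6.** *Let $Z$ be a $\gamma$-tree of depth $n$, with $\gamma\le1$ and $\operatorname{diam}Z\le1$. Let $\nu$ be a unit vector and $P$ the orthogonal projection onto $\nu^\perp$. Suppose that $m\ge1$ and*
$$(m+1)\log_2(40\gamma^{-4})\le n.$$
*Then successively presented points $x_1,\dots,x_m\in\nu^\perp$ can be answered by points $y_1,\dots,y_m\in\nu^\perp$, with $y_k$ depending only on $x_1,\dots,x_k$, so that for some $z\in Z$ and all $i,j$,*
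$$\|y_i-y_j\|\le\|x_i-x_j\|,\qquad\|y_j-Pz\|^2\le\|x_j-Pz\|^2-\gamma^2/16.\tag{1.3}$$

*Proof.* Put $\theta=\gamma/4$ and $b=\lceil2\sqrt n/\gamma\rceil$. Lemma 1.4(1) gives $2nb\le40\gamma^{-4}$, so $|Z|\ge(2nb)^{m+1}$. Let $V_k=\operatorname{span}\{\nu,x_1,\dots,x_k\}$, which has dimension at most $n$. Equip these spaces with nested orthonormal bases.

We construct the answers together with sets $Z\supset Z_0\supset\dots\supset Z_m$ such that:

- $|Z_k|\ge(2nb)^{m-k}$;
- each coordinate in the basis of $V_k$ varies by at most $1/b$ on $Z_k$;
- (1.3) holds for $i,j\le k$ and every $z\in Z_k$.

The pigeonhole principle gives $Z_0$. Suppose that $x_k$ is presented. Applying the same principle to the new coordinate, if there is one, we obtain $Y\subset Z_{k-1}$ with $|Y|\ge|Z_{k-1}|/b\ge2n$, on which all coordinates of $V_k$ vary by at most $1/b$. The projection of $\operatorname{co}Y$ onto $V_k$ has diameter at most $\sqrt n/b\le\gamma/2$.

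Descend the tree, always entering a half that contains at least as many points of $Y$ as the other. The $n$ discarded halves contain at least $|Y|-1$ points of $Y$ in total. At some splitting, therefore, both halves contain at least $|Y|/(2n)$ points of $Y$.

The convex hulls of these two subsets of $Y$ are at least $\gamma$ apart. If both came closer than $\theta$ to $V_k$, their distance would be less than $\gamma/2+2\theta=\gamma$. We can thus take one of the two subsets as $Z_k$, with
$$\operatorname{dist}(\operatorname{co}PZ_k,V_k)=\operatorname{dist}(\operatorname{co}Z_k,V_k)\ge\theta.\tag{1.4}$$

It remains to choose $y_k$. List as $(a_i,a_i',s_i)$ the triples $(x_j,y_j,0)$ for $j<k$ and the triples $(Pz,Pz,\theta^2)$ for $z\in Z_k$. Let $y_k$ minimize
$$G(y)=\max_i\big\{\|y-a_i'\|^2-\|x_k-a_i\|^2+s_i\big\}.$$
By optimality, $y_k=\sum_ip_ia_i'$ for a probability vector $(p_i)$ supported on the indices attaining the maximum. In particular, $y_k\in\nu^\perp$.

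Let $t$ be the total weight of the triples coming from $Z_k$, and put $\bar a=\sum_ip_ia_i$. Then
$$G(y_k)=\frac12\sum_{i,j}p_ip_j\big(\|a_i'-a_j'\|^2-\|a_i-a_j\|^2\big)-\|x_k-\bar a\|^2+t\theta^2.$$
The first term is at most $-t(1-t)\theta^2$ by the induction hypothesis. By (1.4), $\|x_k-\bar a\|\ge t\theta$. Hence
$$G(y_k)\le\big(-t(1-t)-t^2+t\big)\theta^2=0.$$
This completes the induction, and any $z\in Z_m$ satisfies (1.3). $\square$

For a closed convex set $K$ of diameter $1$, the signed distance to its boundary is
$$\psi(x)=\sup_{\|\nu\|=1}\big(\langle\nu,x\rangle-s_K(\nu)\big).\tag{1.5}$$
It is convex and $1$-Lipschitz. Moreover, $K=\{\psi\le0\}$ and $\psi\ge-1$ on $K$. We call a nonempty convex set $Q\subset K$ *$h$-flat* if, for some affine function $a$, the values of $\psi+a$ on $Q$ lie in an interval of length $h$.

**LEMMA 1.7.** *Let $Q\subset K$ be $h$-flat, where $0<h\le1$. For every $\sigma>0$ there is a cap $Q'$ of $K$ of depth $6h$ such that*
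$$d_\sigma(Q)\le3d_\sigma(Q')+3\log_2(4/h).$$

*Proof.* Take a $\sigma$-tree of depth $n=d_\sigma(Q)$ in $Q$. For some $t\ge0$, it has a subset $Y$ with $|Y|\ge2^nh/2$ on which $-t-h\le\psi\le-t$. By flatness, the barycenter $\bar y$ of $Y$ satisfies $\psi(\bar y)\ge-t-2h$. Choose a unit vector $\nu$ with $s_K(\nu)-\langle\nu,\bar y\rangle\le t+3h$.

Since $\psi$ is $1$-Lipschitz, $Y+t\nu\subset K$. On $Y+t\nu$, the nonnegative function $s_K(\nu)-\langle\nu,\cdot\rangle$ has mean at most $3h$. At least half of these points therefore lie in the cap $Q'$ of depth $6h$ with normal $\nu$. Lemma 1.4(3), applied to the translated tree, gives
$$2^nh/4\le2^{d_\sigma(Q')}(3/2)^n.$$
The assertion follows because $\log_2(4/3)>1/3$. $\square$

## 2. Main results.

In this section $0<\varepsilon\le1$, $L=\log_2(2/\varepsilon)$, and $c$ denotes positive absolute constants. We normalize diameters to $1$. Other bounded sets with more than one point are covered by rescaling.

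**THEOREM 2.1.** *Let $C$ be a closed convex subset of $H$ with diameter $1$. For all $\alpha>0$, $\lambda\in(0,2\alpha]$ and $r>0$, the deterministic complexity of Problem I satisfies*
$$\frac{d_{100\varepsilon}(C)}{4L}-2\ \le\ N_\varepsilon(C)\ \le\ \frac{cL}{\varepsilon}\int_{\varepsilon/4}^1d_\sigma(C)\,d\sigma .$$
*The lower bound holds even with $A=0$ and with one fixed bifunction known to the method.*

*Proof.* The argument has three steps.

**Step 1.** *The upper bound.*

Apply Lemma 1.5 to $C$ with $\gamma=\varepsilon/2$, and query each selected point $x$. If $\operatorname{res}(x)\le\varepsilon$, output $x$. Otherwise one of the mappings $U=S$, $P_C(I-\lambda A)$, $T_r$ satisfies $\|Ux-x\|>\varepsilon$. For $p\in\Omega$, the inequality $\|Ux-p\|\le\|x-p\|$ gives
$$\Big\langle\frac{Ux-x}{\|Ux-x\|},\,p-x\Big\rangle\ge\frac{\|Ux-x\|}{2}>\frac\varepsilon2.$$
This supplies a $\gamma$-cut that retains $\Omega$. The current set never becomes empty, so the method stops within the number of steps in Lemma 1.5. The additive constant in that lemma is absorbed because $d_\sigma(C)\ge1$ for $\sigma<1$.

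**Step 2.** *Choice of the bifunction.*

After a translation, $\pm\nu/4\in C$ for some unit vector $\nu$. Let $P$ be the projection onto $\nu^\perp$, and let $Q$ be the closure of $\frac1{10}PC$. For $x\in C$ and $|t|\le1/8$,
$$\tfrac1{10}Px+t\nu=\tfrac1{10}x+\tfrac9{10}s\nu,\qquad s=\tfrac{10}9\big(t-\tfrac1{10}\langle\nu,x\rangle\big)\in[-\tfrac14,\tfrac14].$$
Thus $Q+t\nu\subset C$ whenever $|t|\le1/8$.

Put $A=0$ and $F(x,y)=(\operatorname{dist}(y,Q)-\operatorname{dist}(x,Q))/r$. Conditions (A1)–(A4) hold, and $EP(F)=Q$. For $x,y\in C$ and $u=P_Qx$,
$$\langle y-u,x-u\rangle\le\langle y-P_Qy,x-u\rangle\le\operatorname{dist}(y,Q).$$
Hence $T_r=P_Q$ on $C$.

**Step 3.** *The lower bound.*

Suppose that a method uses at most $N$ queries and that $4L(N+2)\le d_{100\varepsilon}(C)$. Then $100\varepsilon\le1$, and $\frac1{10}C$ contains a $10\varepsilon$-tree $Z$ of depth $d_{100\varepsilon}(C)$. Treat the output as one more query. Lemma 1.6 applies with $\gamma=10\varepsilon$ and $m=N+1$.

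When $x_j$ is queried, present $Px_j$ to that lemma, obtain $y_j$, and answer
$$Sx_j=P_Qy_j+\theta\nu\in C,\qquad\theta=5\varepsilon/2.$$
These answers are mutually nonexpansive. Let $z\in Z$ be given by the lemma, and put $p=Pz\in Q$. By (1.3),
$$\|Sx_j-p\|^2\le\|y_j-p\|^2+\theta^2\le\|Px_j-p\|^2\le\|x_j-p\|^2.$$
Set $Sp=p$, extend by Lemma 1.2, and compose with $P_C$. We obtain a nonexpansive self-mapping of $C$ that agrees with all the answers, and $p\in\Omega$.

At the output $x$ we have $\langle\nu,Sx-T_rx\rangle=\theta$. Therefore $\operatorname{res}(x)\ge\theta/2>\varepsilon$, and the method fails. $\square$

**THEOREM 2.2.** *Let $K$ be a closed convex subset of $H$ with diameter $1$. The deterministic complexity of Problem II satisfies*
$$\frac{D_{128\varepsilon}(K)}{4L}-2\ \le\ M_\varepsilon(K)\ \le\ \frac{cL^2}{\varepsilon}\int_{\varepsilon/800}^1D_s(K)\,ds .$$
*The method giving the upper bound queries only points of $K$. By Lemma 1.2, it therefore applies to every nonexpansive $S:K\to H$ with a fixed point.*

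*Proof.* Put $B=(I-S)/2$, which is $1$-inverse-strongly monotone. Let $\eta=\varepsilon/8$, and let $\psi$ be given by (1.5).

**Step 1.** *There is a point $x^*\in K$ such that $\|Bx^*\|\le\eta$ and*
$$\langle Bx^*,u-x^*\rangle+\eta\psi(u)-\eta\psi(x^*)\ge0\qquad(u\in K).\tag{2.1}$$

Let $W$ be a closed ball containing $K$ in its interior. The mapping
$$x\mapsto\operatorname*{argmin}_{u\in W}\big\{\eta\psi(u)+\tfrac12\|u-x+Bx\|^2\big\}$$
is the composition of $(I+S)/2$ with a proximal mapping. It is thus a nonexpansive self-mapping of $W$, and has a fixed point $x^*$. The optimality condition is the inequality in (2.1) for all $u\in W$.

Take $u=p\in\operatorname{Fix}(S)\cap K$. Since $\langle Bx^*,x^*-p\rangle\ge0$, we get $\psi(x^*)\le\psi(p)\le0$, so $x^*\in K$. As $x^*$ is interior to $W$ and $\psi$ is $1$-Lipschitz, the same inequality gives $\|Bx^*\|\le\eta$.

**Step 2.** *The information in an unsuccessful query.*

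Let $x\in K$ satisfy $\|x-Sx\|>\varepsilon$, so that $\|Bx\|>4\eta$. Choose $\xi\in\partial\psi(x)$ and put $g=Bx+\eta\xi$. Then
$$3\eta<\|g\|\le\tfrac54\|Bx\|,\qquad\|Bx-Bx^*\|\ge\tfrac34\|Bx\|\ge\tfrac12\|g\|.$$
The query determines the convex function
$$\Phi_x(u)=\langle Bx,u-x\rangle+\eta\psi(u)-\eta\psi(x)+\tfrac14\|g\|^2.$$
By (2.1) and inverse-strong monotonicity,
$$\Phi_x(x^*)\le-\langle Bx-Bx^*,x-x^*\rangle+\tfrac14\|g\|^2\le0.\tag{2.2}$$

Put $w_x=-g/\|g\|$. The subgradient inequality gives $\Phi_x(u)\ge\langle g,u-x\rangle+\|g\|^2/4$. It follows that
$$\langle w_x,x^*-x\rangle\ge\|g\|/4>3\eta/4\tag{2.3}$$
and that, for every $h>0$,
$$\Phi_x(u)\le-\frac{\eta h}{4}\quad\Longrightarrow\quad\langle w_x,u-x\rangle\ge\frac{\|g\|^2+\eta h}{4\|g\|}\ge\frac{\sqrt{\eta h}}2.\tag{2.4}$$

**Step 3.** *The method.*

Put $h_i=4^{-i}$ and $\gamma_i=\frac12\sqrt{\eta h_i}$. Stage $i$ begins with a known closed convex $h_i$-flat set $Q_i\subset K$ that contains $x^*$. We start with $Q_0=K$.

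Apply Lemma 1.5 to $Q_i$ and $\gamma_i$. Query each selected point $x$, and stop if $\|x-Sx\|\le\varepsilon$. Otherwise make the $\gamma_i$-cut with normal $w_x$. These cuts are provisional and may remove $x^*$.

Suppose that the set becomes empty after queries at $x_1,\dots,x_k$. By (2.4), $\max_j\Phi_{x_j}>-\eta h_i/4$ throughout $Q_i$. Lemma 1.3 gives a convex combination $\Phi$ of the functions $\Phi_{x_j}$ with $\Phi\ge-\eta h_i/4$ on $Q_i$. Discard the provisional cuts and put
$$Q_{i+1}=\{u\in Q_i:\Phi(u)\le0\}.$$
By (2.2), $x^*\in Q_{i+1}$. The function $\Phi/\eta$ is the sum of $\psi$ and an affine function, and its values on $Q_{i+1}$ lie in $[-h_i/4,0]$. Thus $Q_{i+1}$ is $h_{i+1}$-flat, and the next stage can begin.

Let $i_0$ be the first index with $h_{i_0}\le\eta$. Then $\gamma_{i_0}\le\eta/2$, so by (2.3) the point $x^*$ survives every cut in stage $i_0$. The method must therefore stop successfully in that stage or earlier.

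**Step 4.** *The number of queries.*

For $i\le i_0$ we have $h_i>\eta/4$ and $\gamma_i>\eta/4$. Also $i_0+1\le cL$ and $\sum_{i\le i_0}\gamma_i^{-1}\le8/\eta$.

Every cap $Q'$ of depth $h$ satisfies
$$d_\sigma(Q')\le D_{\min\{\sigma,\sigma^2/h\}}(K).$$
For $\sigma\le h$ this follows from the definition of $D$. For $\sigma>h$, first enlarge the cap to depth $\sigma$.

If $\sigma=t\gamma_i$ with $t\ge1/2$, then
$$\min\Big\{\sigma,\frac{\sigma^2}{6h_i}\Big\}\ge\min\Big\{\frac{\eta t}4,\frac{\eta t^2}{24}\Big\}\ge\frac{\eta t}{48}.$$
Lemma 1.7 now gives $d_{t\gamma_i}(Q_i)\le3D_{\eta t/48}(K)+cL$. Since $D_s(K)=0$ for $s>1$, Lemma 1.5 bounds the cost of stage $i$ by
$$\frac{cL}{\eta}\int_{\eta/96}^1D_s(K)\,ds+\frac{cL^2}{\gamma_i}.$$

Sum over $i\le i_0$. The second terms contribute at most $cL^2/\varepsilon$. This is absorbed in the asserted bound, because $K$ is itself a cap of depth $1$ and hence
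$$D_s(K)\ge d_{\sqrt s}(K)\ge1\qquad(0<s<1).\tag{2.5}$$

**Step 5.** *The lower bound.*

Suppose that a method uses at most $N$ queries and that $4L(N+2)\le D_{128\varepsilon}(K)$. Choose $h\ge128\varepsilon$ and a cap of depth $h$, with normal $\nu$, that contains a $\gamma$-tree $Z$ of depth $D_{128\varepsilon}(K)$, where $\gamma^2=128\varepsilon h$. Then $128\varepsilon\le\gamma\le1$, so Lemma 1.6 applies with $m=N+1$. Again treat the output as a query.

Put $\tau(t)=\min\{t,s_K(\nu)\}+2\varepsilon$. When $x_j$ is queried, present $Px_j$ to Lemma 1.6, obtain $y_j$, and answer
$$Sx_j=y_j+\tau(\langle\nu,x_j\rangle)\nu.$$
The answers are mutually nonexpansive, since $\tau$ is $1$-Lipschitz.

Let $z\in Z$ be given by the lemma, and put $t_z=\langle\nu,z\rangle\in[s_K(\nu)-h,s_K(\nu)]$. For every real $t$,
$$(\tau(t)-t_z)^2\le(t-t_z)^2+4\varepsilon h+4\varepsilon^2\le(t-t_z)^2+\gamma^2/16.$$
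Adding the second inequality of (1.3) gives $\|Sx_j-z\|\le\|x_j-z\|$. By Lemma 1.2, the answers extend to a nonexpansive mapping on $H$ that fixes $z\in K$.

If the output $x$ belongs to $K$, then $\langle\nu,Sx-x\rangle=2\varepsilon$. Thus the method fails. $\square$

To read off the exponents, define
$$e(C)=\limsup_{\varepsilon\downarrow0}\frac{\log d_\varepsilon(C)}{\log(1/\varepsilon)},\qquad e_{\rm cap}(C)=\limsup_{\varepsilon\downarrow0}\frac{\log D_\varepsilon(C)}{\log(1/\varepsilon)}.$$

**COROLLARY 2.3.** *Let $C\subset H$ be bounded, closed, convex and noncompact. Then $1\le e_{\rm cap}(C)\le e(C)\le2$, and*
$$\limsup_{\varepsilon\downarrow0}\frac{\log N_\varepsilon(C)}{\log(1/\varepsilon)}=e(C),\qquad\limsup_{\varepsilon\downarrow0}\frac{\log M_\varepsilon(C)}{\log(1/\varepsilon)}=e_{\rm cap}(C).$$
*If $C$ has empty interior, then $e_{\rm cap}(C)=e(C)$. Otherwise $e(C)=2$.*

*Proof.* We may assume $\operatorname{diam}C=1$. Lemma 1.4(1) gives $e_{\rm cap}(C)\le e(C)\le2$.

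Since $C$ is weakly compact but not compact, it contains points $a$ and $a+v_i$ with $v_i\rightharpoonup0$ and $\rho\le\|v_i\|\le1$ for some $\rho>0$. Given $n$, select $n$ of these vectors, relabeled $v_1,\dots,v_n$, with $|\langle v_i,v_j\rangle|\le\rho^2/(2n)$ for $i\ne j$. The points
$$a+\frac1n\sum_{i=1}^n\omega_iv_i,\qquad\omega\in\{0,1\}^n,$$
belong to $C$. Testing the $k$th splitting against $v_k$ shows that they form a $\rho^2/(2n)$-tree. Hence $e(C)\ge1$.

If $C$ has empty interior, then $\psi=0$ on $C$. Lemma 1.7 with $h=\varepsilon/6$ yields
$$D_\varepsilon(C)\le d_\varepsilon(C)\le3D_\varepsilon(C)+3\log_2(24/\varepsilon),\tag{2.6}$$
so the two exponents coincide.

Otherwise $C$ contains an infinite-dimensional ball of some radius $\rho'$. It then contains $n$-dimensional cubes with edge length $\rho'/\sqrt n$ for every $n$. This gives $e(C)=2$, and (2.5) gives $e_{\rm cap}(C)\ge1$.

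Finally, for $p\ge1$ and $\delta>0$,
$$\varepsilon^{-1}\int_{\varepsilon/800}^1s^{-p-\delta}\,ds=O(\varepsilon^{-p-\delta}).$$
Both equalities now follow from Theorems 2.1 and 2.2. $\square$

**COROLLARY 2.4.** *Let $C$ be as in Corollary 2.3. The optimal upper exponent in Problem I remains $e(C)$ if $S$ is only assumed to satisfy $\|Sx-p\|\le\|x-p\|$ for $x\in C$ and $p\in\operatorname{Fix}(S)$.*

*Proof.* Step 1 of Theorem 2.1 uses only this inequality. Enlarging the class of instances preserves the lower bound. $\square$

**REMARK 2.5.** The two equalities for $N_\varepsilon$ and $M_\varepsilon$ also hold for a compact set whenever the corresponding geometric exponent is at least $1$. If that exponent is smaller than $1$, our upper and lower bounds do not meet. We make no claim about randomized methods, or about the arithmetic cost of the selections in Lemma 1.5.

## 3. Applications.

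We first show that the limit of (1.1) can be approached strongly with the optimal exponent for the residual. We use the following case of [18, Theorem 2.1]. If $\mu=1/2$, $r_n=r$, $\lambda_n=\alpha$, $\alpha_n=1/(n+2)$, and $\beta_n$ alternates between $1/3$ and $1/2$, then (1.1) converges strongly to $z=P_\Omega f(z)$ from every starting point in $C$.

**THEOREM 3.1.** *In Problem I, let $\operatorname{diam}C=1$, and let $f:C\to C$ be a contraction. There is a deterministic method generating a sequence $\{x_j\}\subset C$ that converges strongly to $z=P_\Omega f(z)$ and satisfies $\operatorname{res}(x_j)\le2^{-j}$. With $\varepsilon=2^{-j}$, it produces $x_j$ after at most $j$ evaluations of $f$ and*
$$\frac{c\log_2^2(2/\varepsilon)}{\varepsilon}\int_{\varepsilon/4}^1d_\sigma(C)\,d\sigma$$
*queries in total. If $C$ is noncompact, this bound has the optimal upper exponent $e(C)$.*

*Proof.* At stage $j$, compute the iterate $v_j$ of (1.1), which takes at most two new queries. For $i=j,j-1,\dots,0$, run the procedure in Step 1 of Theorem 2.1, with $\varepsilon=2^{-j}$, on the set
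$$\{x\in C:\|x-v_j\|\le2^{-i}\}.$$
Each run either returns a point or makes its set empty. Let $x_j$ be the first point returned.

A run succeeds whenever its initial set contains $z$, which is the case for $i=0$. Therefore
$$\|x_j-v_j\|\le\max\{2^{-j},\,2\|v_j-z\|\},$$
and $x_j\to z$.

Stage $j$ has at most $j+1$ runs. Each obeys the upper bound of Theorem 2.1, since $d_\sigma$ is monotone under inclusion. These bounds increase at least geometrically in $j$, so summation gives the stated total. Optimality follows from Corollary 2.3. $\square$

Next we compute the complexity for some familiar sets. For $q\ge2$, call $K$ *$q$-uniformly convex* if, for some $\beta>0$ and all $u,v\in K$, it contains the closed ball of radius $\beta\|u-v\|^q$ about $(u+v)/2$.

**THEOREM 3.2.** *Up to powers of $\log(1/\varepsilon)$ and constants depending on the set, the deterministic complexities as $\varepsilon\downarrow0$ are as follows.*

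| Set | $N_\varepsilon$ | $M_\varepsilon$ |
|---|---|---|
| $K_q=\{(x,t)\in\ell_2\oplus\mathbf R:\lVert x\rVert^q+\lvert t\rvert^q\le1\}$, $2\le q<\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-(2-2/q)}$ |
| $C_p=\{x\in\ell_2:\sum_i\lvert x_i\rvert^p\le1\}$, $1\le p<2$ | $\varepsilon^{-p}$ | $\varepsilon^{-p}$ |
| $\{x\in L^2(0,1):0\le x\le1\text{ a.e.}\}$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |

*The upper bound for $M_\varepsilon$ in the first row holds for every bounded closed $q$-uniformly convex set.*

*Proof.* By Theorems 2.1 and 2.2, it suffices to estimate $d_\varepsilon$ and $D_\varepsilon$.

In a $q$-uniformly convex set, a cap of depth $h$ has diameter at most $(h/\beta)^{1/q}$. Lemma 1.4(1) gives
$$D_\varepsilon\le\sup_{h\ge\varepsilon}\frac{4(h/\beta)^{2/q}}{\varepsilon h}=4\beta^{-2/q}\varepsilon^{2/q-2}.$$
The set $K_q$ is $q$-uniformly convex. This follows by adding, for its two components, the Hilbert space inequality
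$$\Big\|\frac{u+v}2\Big\|^q+\Big\|\frac{u-v}2\Big\|^q\le\frac{\|u\|^q+\|v\|^q}2.$$
Its cap $\{t\ge1-\varepsilon\}$ contains all points $(x,1-\varepsilon)$ with $\|x\|\le\varepsilon^{1/q}$. Cubes in this ball give $D_\varepsilon(K_q)\ge\lfloor\varepsilon^{2/q-2}\rfloor$. Also $d_\varepsilon(K_q)$ has order $\varepsilon^{-2}$, because $K_q$ has nonempty interior. This proves the first row.

The other two sets have empty interior, so by (2.6) we need only estimate $d_\varepsilon$. The third set contains the cube spanned by the indicators of $n$ disjoint intervals of length $1/n$. Together with Lemma 1.4(1), this proves the third row.

The set $C_p$ contains an $n$-dimensional cube with edge length $n^{-1/p}$, so $d_\gamma(C_p)\ge\lfloor\gamma^{-p}\rfloor$. Conversely, take a $\gamma$-tree of depth $n\ge1$ in $C_p$. Truncating to sufficiently many coordinates gives a $\gamma/2$-tree $Z\subset C_p\cap\mathbf R^m$.

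Let $\xi\in\mathbf R^m$ have independent coordinates with the logistic density $e^{-V}$, where $V(t)=2\log(2\cosh(t/2))$. Since $V'$ is odd, $|V'|\le1$ and $V''\le1/2$, the relative entropy of a coordinate shifted by $a$, with respect to the unshifted one, is
$$\mathbf E[V(\xi_1+a)-V(\xi_1)]\le\min\{|a|,a^2\}\le|a|^p.$$
Thus, for $z$ uniform on $Z$ and independent of $\xi$, the mutual information between $z$ and $z+s\xi$ is at most $s^{-p}$.

We have $\mathbf Ee^{t\xi_1}=\pi t/\sin\pi t\le e^{2t^2}$ for $|t|\le1/2$. Hence $\mathbf P(\langle w,\xi\rangle\ge u)\le e^{(1-u)/2}$ for every unit vector $w$. Take $s=\gamma/(8\log(4n))$, and decode $z$ from $z+s\xi$ by using, at each splitting, the hyperplane midway between the two convex hulls.

Each of the $n$ tests along the true branch has margin at least $\gamma/4$. The probability of an error is therefore at most $n\cdot e^{1/2}/(4n)<1/2$. Fano's inequality gives
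$$(n/2-1)\log2\le\big(8\log(4n)/\gamma\big)^p.$$
Since $n\le16\gamma^{-2}$, we obtain $d_\gamma(C_p)=O(\gamma^{-p}\log^p(1/\gamma))$. This proves the second row. $\square$

**REMARK 3.3.** The exponent of $M_\varepsilon$ for the $\ell_p$ ball increases to $2$ as $p\uparrow2$, but equals $1$ for the $\ell_2$ ball, which contains all of them. Enlarging the known set can therefore make Problem II easier, because it can make the caps smaller.
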